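# How many sample moments are jointly normal in a large sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every population with infinite support and all moments finite, the number of sample moments that are jointly asymptotically normal, in Gaussian-smoothed total variation, is determined within a factor of two by a kurtosis coefficient. It is always $o(\sqrt n)$. Without smoothing, the criterion is proved up to a further power of $\log n$ for log-concave populations, and is necessary and sufficient for a class of beta-type densities on an interval. The admissible number is $o(\sqrt n)$ for the arcsine law and $o(\sqrt{n/\log n})$ for the uniform law. To first order, the threshold is $\frac12\log n$ for the normal law and $\frac14\log n$ for the exponential law.

*MSC:* primary 60F05; secondary 62E20

*Keywords:* Large sample; Moments; Asymptotic normality; Total variation

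## 1. Introduction

Consider a sample $X_1,\ldots,X_n$ from a distribution $F$ on the line with infinite support and finite moments of all orders. Write
$$\alpha_j=\int x^j\,dF(x),\qquad a_{n,j}=(X_1^j+\cdots+X_n^j)/n .$$
For fixed $k$, the vector
$$\sqrt n\,(a_{n,1}-\alpha_1,\ldots,a_{n,k}-\alpha_k) \tag{1}$$
is asymptotically $N(0,V)$ with $V=(\alpha_{i+j}-\alpha_i\alpha_j)$ (Cramér, 1946, Chapter 28). The standard errors, confidence regions and tests of the method of moments rest on this fact.

Kagan and Nagaev (2001) let $k$ grow with $n$. Under Bernstein's condition, they showed that about $(\log n)/(2\log\log n)$ sample moments are simultaneously consistent in absolute error. This is sharp for populations such as the exponential, and they cautioned against using too many moments.

Absolute errors, however, do not show whether inference based on the moments is valid. We ask how large $k$ can be if the normal approximation to (1) is to hold for *every* statistic computed from the first $k$ sample moments.

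Let $p_0=1,p_1,\ldots$ be the orthonormal polynomials of $F$, with positive leading coefficients, and put
$$Y(x)=(p_1(x),\ldots,p_k(x)),\qquad K(x)=|Y(x)|^2,\qquad W_n=\sum_{i=1}^nY(X_i).$$
Then $W_n/\sqrt n$ is the vector (1), linearly standardized. Let $\rho$ denote the total variation distance between the laws of two random vectors. With $Z,Z'$ standard normal in $\mathbb R^k$, independent of each other and of the sample, set
$$d_\sigma(n,k)=\rho\big(W_n/\sqrt n+\sigma Z',\,Z+\sigma Z'\big),\qquad\sigma\ge0 .$$
This quantity is nondecreasing in $k$ and nonincreasing in $\sigma$.

We call the first $k_n$ sample moments *strongly normal* if $d_0(n,k_n)\to0$, that is, if (1) approaches $N(0,V)$ uniformly over all Borel sets. We call them *weakly normal* if $d_\sigma(n,k_n)\to0$ for every $\sigma>0$. For fixed $k$, weak normality is ordinary convergence in distribution. (For smoothed distances of this kind, see Goldfeld et al., 2020.)

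The answer is governed by
$$\beta_k=EK(X)^2,\qquad L_{n,k}=E\big[K(X)\min\{1,K(X)/n\}\big]\le\beta_k/n . \tag{2}$$
Here $\beta_k$ is the multivariate kurtosis of Mardia (1970) for the vector $(X,\ldots,X^k)$. We show in Section 2 that, for every $F$ as above,
$$\beta_k=o(n) \tag{3}$$
is sufficient for weak normality of $k$ moments and necessary for weak normality of $2k$ moments. Since $\beta_k\ge(EK)^2=k^2$, *no population has more than $o(\sqrt n)$ jointly normal sample moments.*

Strong normality requires a condition on the shape of $F$. For log-concave densities it follows from (3) strengthened by a power of $\log n$. For beta-type densities it is equivalent to (3). In particular:

| Population | Number of strongly normal sample moments |
|---|---|
| arcsine | $o(\sqrt n)$ |
| uniform | $o(\sqrt{n/\log n})$ |
| beta with larger parameter $\nu>1$ | $o(n^{1/(2\nu)})$ |
| normal | $(\frac12+o(1))\log n$ |
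| exponential | $(\frac14+o(1))\log n$ |

The comparison with consistency goes both ways. For the exponential population, the normal theory holds for many more moments than are consistent. For the uniform population on $(0,1)$, Kagan and Nagaev observed that $\exp\{o(n)\}$ moments are consistent, yet the normal theory fails at $\sqrt{n/\log n}$.

These thresholds do not follow from the central limit theorems in growing dimension known to us. Portnoy (1986) identified the role of $k^2/n$ and gave a normal mixture for which $k^2=o(n)$ is necessary. The bounds of Bentkus (2003) and of Fang and Koike (2024) over convex sets require at least $k=o(n^{2/7})$ and $k=o(n^{2/5})$, respectively. The Wasserstein bounds of Zhai (2018), Eldan et al. (2020) and Bonis (2020) reach or approach $\sqrt n$ when $K\le Ck$, but do not control total variation. Entropic bounds such as that of Courtade et al. (2019) need a regular density in $\mathbb R^k$, whereas $Y(X)$ lies on a curve.

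The proofs borrow several devices:

- replacement of summands under Gaussian noise, as in Zhai (2018);
- detection of non-normality by a cubic statistic, as in Bubeck et al. (2016);
- splitting and integration by parts, as in Bally and Caramellino (2016);
- extraction of Bernoulli components (McDonald, 1979);
- the coupling of Komlós et al. (1975), in the Haar form of Koltchinskii (1994).

For log-concave populations, the main new step uses the invariance of polynomials under dilations to enlarge a negligible Gaussian component of $W_n$, one scale at a time.

## 2. Results

**Theorem 1.** *Let $F$ have infinite support and all moments finite.*

(i) *With an absolute constant $C$,*
$$d_\sigma(n,k)\le C\sigma^{-3}L_{n,k}^{1/2},\qquad0<\sigma\le1. \tag{4}$$
*In particular, if $\beta_{k_n}=o(n)$, the first $k_n$ sample moments are weakly normal.*

(ii) *If the first $2k_n$ sample moments are weakly normal, then $\beta_{k_n}=o(n)$, and hence $k_n=o(\sqrt n)$.*

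**Theorem 2.** *If $F$ has a log-concave density, then for all $n\ge2$ and $k\ge1$, with an absolute constant $C$,*
$$d_0(n,k)\le C(\log n)^5L_{n,k}^{1/2}.$$

**Theorem 3.** *Let $F$ have a positive density $f$ on $(-1,1)$ such that, for some constants $c_1,c_2>0$,*
$$c_1\le\frac{(1-x^2)f(x)}{F(x)(1-F(x))}\le c_2,\qquad|x|<1. \tag{5}$$
*Then $d_0(n,k)\le C(\beta_k/n)^{1/2}$, with $C$ depending only on $F$. For $k=k_n\ge2$, strong normality, weak normality and (3) are each equivalent to*
$$k^2\int_{|x|\le1-k^{-2}}\frac{dx}{(1-x^2)f(x)}=o(n). \tag{6}$$

**Corollary.** (i) *Suppose the density of $F$ lies between two positive multiples of $(1-x)^{\lambda-1}(1+x)^{\mu-1}$ on $(-1,1)$ and vanishes elsewhere, where $\lambda,\mu>0$. Put $\nu=\max(\lambda,\mu)$. The first $k_n$ sample moments are strongly normal if and only if*
$$k_n=\begin{cases}o(\sqrt n),&\nu<1,\\ o(\sqrt{n/\log n}),&\nu=1,\\ o(n^{1/(2\nu)}),&\nu>1.\end{cases}$$

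(ii) *Put $c_*=1/2$ for a normal population and $c_*=1/4$ for an exponential one, and let $0<\delta<1$. Then $d_0(n,k_n)\to0$ if $k_n\le(1-\delta)c_*\log n$, and $d_0(n,k_n)\to1$ if $k_n\ge(1+\delta)c_*\log n$.*

We do not know whether the logarithmic factor in Theorem 2 can be removed.

The mere existence of a density is not enough in Theorems 2 and 3. Take $F$ uniform on $[-2,-1]\cup[1,2]$. On its support $K\le Ck^2$, so $\beta_k\le Ck^3$ and $o(n^{1/3})$ moments are weakly normal. By the Bernstein–Walsh theorem, however, some polynomial $p$ of degree $O(\log n)$ is within $n^{-2}$ of $\operatorname{sign}x$ on the support. Then $\sum p(X_i)$ is always within $1/n$ of an integer, while its variance is of order $n$. Hence $d_0(n,k)\to1$ for $k\ge C\log n$.

In the proofs, $C$ and $c$ denote positive constants, which are absolute until the proof of Theorem 3. The norm of $L^2(F)$ is $\|\cdot\|$. Let $\mathcal P$ be the space of polynomials of degree at most $k$, and $\mathcal P_0$ the subspace with mean zero. We identify $\mathcal P_0$ isometrically with $\mathbb R^k$, so that $\langle Y(x),p\rangle=p(x)$. Note that
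$$\sup_{0\ne r\in\mathcal P}\,r(x)^2/\|r\|^2=1+K(x). \tag{7}$$
Also $L_{m,k}\le(n/m)L_{n,k}$ for $m\le n$. The convex function $u^2/(n+u)$ is a minorant of $u\min(1,u/n)$, so Jensen's inequality gives $L_{n,k}\ge k^2/(n+k)$. Therefore
$$k^2\le n\quad\text{and}\quad k^2/n\le2L_{n,k}\qquad\text{whenever }L_{n,k}\le1/2. \tag{8}$$

**Proof of Theorem 1.** (i) We may assume $L=L_{n,k}\le1/2$. Put $\xi=Y(X)/(\sigma\sqrt n)$ and $\gamma=Z/(\sigma\sqrt n)$. Replacing the summands one at a time gives
$$d_\sigma(n,k)\le n\,\rho(\xi+Z',\gamma+Z').$$
The density of $v+Z'$ with respect to the law of $Z'$ has the Hermite expansion
$$\exp\{\langle z,v\rangle-|v|^2/2\}=\sum_{j\ge0}H_j(v,z).$$
Here $H_j$ is a homogeneous polynomial of degree $j$ in $v$, and $EH_i(v,Z')H_j(w,Z')=\delta_{ij}\langle v,w\rangle^j/j!$. Let $R_v$ be the sum of the terms with $j\ge3$. Since $\xi$ and $\gamma$ have the same mean and covariance,
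$$\rho(\xi+Z',\gamma+Z')\le\|ER_\xi\|_1+\|ER_\gamma\|_1,$$
where the subscripted norms refer to the law of $Z'$.

If $|v|>1$, then $\|R_v\|_1\le2+|v|+|v|^2\le4|v|^2$. If $|v|,|w|\le1$, the inner product of $R_v$ and $R_w$ is at most
$$|\langle v,w\rangle|^3\le\langle v,w\rangle^2(|v|^2+|w|^2)/2 .$$
Taking for $v,w$ independent copies of $\xi$, we obtain
$$\|E[R_\xi;|\xi|\le1]\|_2^2\le(\sigma^2n)^{-1}E[|\xi|^4;|\xi|\le1].$$
Consequently
$$n\|ER_\xi\|_1\le4\Lambda+\sqrt\Lambda/\sigma,\qquad\Lambda=nE\min(|\xi|^2,|\xi|^4)\le\sigma^{-4}L .$$
The same bound holds for $\gamma$, with $\Lambda\le3\sigma^{-4}k^2/n\le6\sigma^{-4}L$. Since $d_\sigma\le1$, this proves (4).

(ii) Write $k=k_n$, $\beta=\beta_k$ and $b=\beta/n$. Suppose that $b$ is bounded away from zero along a subsequence, and restrict $n$ to it.

The entries of $A(x)=Y(x)Y(x)^{\mathsf T}-I$ are centered polynomials of degree at most $2k$. Thus $(Y,A)=\mathcal L(p_1,\ldots,p_{2k})$ for a linear map $\mathcal L$, with symmetric matrices as second component. Take independent standard normal vectors $G_i$ in $\mathbb R^{2k}$ and define
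$$(\eta_i,B_i)=(Y(X_i),A(X_i))+\mathcal LG_i,\qquad T=n^{-2}\sum_{i,j,l}\langle\eta_i,B_l\eta_j\rangle .$$
The statistic $T$ is an odd function of the smoothed vector of $2k$ standardized moments. Hence $\rho(T,-T)\le2d_1(n,2k)\to0$. On the other hand,
$$ET=n^{-1}E\langle Y,AY\rangle=(\beta-k)/n,$$
so $ET/b\to1$, because $k\le\sqrt\beta$ and $\beta\to\infty$. We obtain a contradiction by proving that $T/b$ is uniformly integrable.

Let $|\cdot|$ denote the Hilbert–Schmidt norm for matrices. We have $E|A|^2=\beta-k$ and $\operatorname{tr}A=K-k$. Also $|E(AY)|^2=|E(KY)|^2\le\beta$, by Bessel's inequality. Therefore
$$E\eta\eta^{\mathsf T}=2I,\qquad E|\eta|^4+E|B|^2+E(\operatorname{tr}B)^2+|E(B\eta)|^2\le C\beta . \tag{9}$$
If $h_{ij}$ is a kernel in the $i$th and $j$th pairs, with conditional mean zero given the $i$th, then expanding the square shows that
$$E\Big(n^{-2}\sum_{i\ne j}h_{ij}\Big)^2\le2n^{-2}Eh_{12}^2+n^{-1}E\big(E[h_{12}\mid\eta_2,B_2]\big)^2. \tag{10}$$
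We split $T$ according to the coincidences among $i,j,l$.

*Distinct indices.* Terms with different index sets are uncorrelated, and each term has second moment $4E|B|^2$. This part of $T$ has second moment at most $Cb$.

*The case $i=j\ne l$.* For $h_{12}=\langle\eta_1,B_2\eta_1\rangle$ we have $Eh_{12}^2\le C\beta^2$, and the conditional mean in (10) is $2\operatorname{tr}B_2$. This part has second moment at most $C(b^2+b)$.

*The cases $l=i\ne j$ and $l=j\ne i$.* Here $h_{12}=\langle u_1,\eta_2\rangle$ with $u=B\eta$. By Hölder's inequality and (9), $E|u|^{4/3}\le C\beta$. For $M\ge1$, write $u=u'+u''$, where $u'=u\,1\{|u|\le M^3n^{3/2}\}$. Then
$$E|u'|^2\le CM^2n\beta,\qquad E|u''|\le\frac{C\beta}{M\sqrt n},\qquad|Eu'|^2\le C(\beta+\beta^2/n).$$
By (10), the contribution of $u'$ has second moment at most $C(M^2b+b^2)$. The contribution of $u''$ has mean absolute value at most $n^{-1}\sqrt{2n}\,E|u''|\le Cb/M$. Since $M$ is arbitrary, this part of $T/b$ is uniformly integrable.

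*Equal indices.* We have
$$|\langle\eta,B\eta\rangle|\le|\eta|^4+|B|^2\le C\{(K-k)^2+\beta+\Gamma\},$$
where $\Gamma$ depends only on the Gaussian part and $E\Gamma^2\le C\beta^2$. It remains to consider
$$(n\beta)^{-1}\sum_i(K(X_i)-k)^2 . \tag{11}$$
The polynomial $K-k$ is centered, has degree $2k$, and has variance $v\in(0,\beta]$. Projecting on it and dividing out the characteristic function of the noise, we see that $(nv)^{-1/2}\sum(K(X_i)-k)$ converges to $N(0,1)$. Feller's converse of the Lindeberg theorem gives
$$E[(K-k)^2;(K-k)^2>nv]=o(v).$$
So the terms of (11) with $(K-k)^2>nv$ have total mean $o(1)$. The sum of the other terms has second moment at most $2$. Thus (11) is uniformly integrable, which completes the proof. $\square$

The following lemma is used to remove the smoothing. From now on, $U,U_1,U_2,\ldots$ are independent variables with density $2\cos^2\pi u$ on $[-\frac12,\frac12]$.

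**Lemma.** *Let $I_1,\ldots,I_m$ be closed intervals, not necessarily distinct, with midpoints $x_i$ and lengths $\ell_i$. Put $N(p)=\sum\ell_i^2p'(x_i)^2$. Suppose that for all nonzero $p\in\mathcal P_0$,*
$$N(p)>0\qquad\text{and}\qquad\sum_i\ell_i^4\max_{I_i}|p''|^2\le N(p). \tag{12}$$
*Then $W=\sum Y(x_i+\ell_iU_i)$ satisfies*
$$\rho(W,W+s)\le C\sup_{p\ne0}|\langle s,p\rangle|/\sqrt{N(p)},\qquad s\in\mathbb R^k .$$

**Proof.** For $u\in[-\frac12,\frac12]^m$, let $D(u)$ and $H(u)$ be the $k\times m$ matrices with columns $\ell_iY'(x_i+\ell_iu_i)$ and $H_i=\ell_i^2Y''(x_i+\ell_iu_i)$. After a linear change of coordinates in $\mathbb R^k$, we have $D(0)D(0)^{\mathsf T}=I$, and the supremum in the statement equals $|s|$. By (12), the operator norms of $H$ and $D-D(0)$ are at most $1$ and $1/2$. The singular values of $D$ therefore lie in $[\frac12,\frac32]$.

Put $D^+=D^{\mathsf T}(DD^{\mathsf T})^{-1}$, $t=(DD^{\mathsf T})^{-1}s$ and $w=D^+s$, so that $Dw=s$. With $e_i$ the coordinate vectors of $\mathbb R^m$, differentiation gives
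$$\partial_iw=\langle H_i,t\rangle(I-D^+D)e_i-w_iD^+H_i .$$
Hence
$$|w|^2+\sum_i|\partial_iw|^2\le C|s|^2. \tag{13}$$
Let $\varphi(u)=-\log(2\cos^2\pi u)$ and $\Theta=\sum_i(\varphi'(U_i)w_i-\partial_iw_i)$. The density of $U$ and its derivative vanish at the endpoints. So, for smooth bounded $g$, integration by parts yields
$$E\langle\nabla g(W),s\rangle=E[g(W)\Theta],\qquad E\Theta^2=E\sum_i\varphi''(U_i)w_i^2+E\sum_{i,j}\partial_iw_j\,\partial_jw_i .$$
Here $\varphi''=2\pi^2/\cos^2\pi u$. For smooth $v$, Hardy's inequality gives
$$\int v^2du\le C\int\big((v\cos\pi u)'\big)^2du=C\int(v'^2+\pi^2v^2)\cos^2\pi u\,du .$$
Applying this to $w_i$ in the variable $u_i$ and using (13), we get $E\Theta^2\le C|s|^2$. Thus $|E\langle\nabla g(W),s\rangle|\le C|s|\sup|g|$. Apply this to $g(\cdot+\tau s)$ and integrate over $0\le\tau\le1$. $\square$

**Proof of Theorem 2.** Put $J=\lceil7\log_2n\rceil$. We first show that if $n$ is large and $L=L_{n,k}\le(\log n)^{-2}$, then there is a random vector $R$, independent of $Z'$, such that
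$$\rho(W_n,\,R+\sigma\sqrt n\,Z')\le CJ^2L,\qquad\sigma^2=cJ^{-3}. \tag{14}$$

*Step 1: three inequalities.* Both $d_0$ and $L$ are invariant under affine changes of $x$. So we may assume that the upper semicontinuous density $f$ satisfies $\{f\ge\frac12\max f\}=[0,1]$. Log-concavity then gives $P(|X|>x)\le C2^{-x}$.

For $z\in[0,1]$ and $0<\theta\le1$, let $T_{z,\theta}x=z+\theta(x-z)$. Since $f(T_{z,\theta}x)\ge\min(f(x),f(z))\ge f(x)/2$, the law of $T_{z,\theta}X$ is at most $(2/\theta)F$. In particular,
$$\|r\circ T_{z,\theta}\|^2\le(2/\theta)\|r\|^2. \tag{15}$$
Within a factor of two, $f$ equals $\min(f,\frac12\max f)$, which is a mixture of indicators of intervals $I\supset[0,1]$. Markov's inequality $\int_Ir'^2\le Ck^4|I|^{-2}\int_Ir^2$ on these intervals gives
$$\|r'\|+\|(x-z)r'\|\le Ck^2\|r\|,\qquad r\in\mathcal P. \tag{16}$$
Differentiating in $\theta$ and using (8), (15) and (16), we obtain
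$$\|p-p\circ T_{z,\theta}\|\le Cn(1-\theta)\|p\|,\qquad\theta\ge1/2. \tag{17}$$

*Step 2: splitting the sample.* For $z\in\{0,1\}$ and $0\le l\le J$, put
$$\theta_l=2^{-2^{-l}},\qquad\nabla_{z,l}\,p=p-p\circ T_{z,\theta_l}\in\mathcal P .$$
Since $\theta_{l-1}=\theta_l^2$, (15) implies
$$\|\nabla_{z,l-1}\,p\|\le3\|\nabla_{z,l}\,p\|. \tag{18}$$
We define $2J+3$ types of observation, each built from its own seed $\xi\sim F$.

- An observation of type $(z,l)$ equals $\xi$ or $T_{z,\theta_l}\xi$, according to an independent fair sign.
- An observation of type $*$ equals $T_{1/2+U,\,1-\ell}\,\xi=(1-\ell)\xi+\ell/2+\ell U$, where $\ell=n^{-3}$.

Each of these laws is at most $4F$. So $F$ is a mixture in which each type has probability $q=1/(8J+12)$, together with a remainder. Put $m=\lfloor qn/2\rfloor$, which is of order $n/J$.

Outside an event of probability at most $CJL_{m,k}\le CJ^2L$, every type occurs at least $m$ times, and its first $m$ seeds satisfy
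$$|\xi_i|\le n,\qquad K(\xi_i)\le m,\qquad\sum_{i\le m}r(\xi_i)^2\ge\frac m2\|r\|^2\quad(r\in\mathcal P). \tag{19}$$
Indeed, the counts are controlled by Chebyshev's inequality and (8), and $mP(K>m)\le L_{m,k}$. For the last property, put $\tilde Y=(1,Y)$ and consider
$$m^{-1}\sum_{i\le m}\tilde Y(\xi_i)\tilde Y(\xi_i)^{\mathsf T}1\{K(\xi_i)\le m\}.$$
Its mean is within $2L_{m,k}\le1/4$ of the identity in operator norm. Its Hilbert–Schmidt variance is at most $CL_{m,k}$, so Chebyshev's inequality applies again.

We work on this good event. Condition on everything except the signs and the variables $U$ of the first $m$ observations of each type.

*Step 3: a small Gaussian component.* Apply the Lemma to the observations of type $*$. Each $I_i$ lies within $2n^{-2}$ of $\xi_i$. For $r=p'$, (7), (16) and (19) give $|r^{(j)}(\xi_i)|\le\sqrt{2n}\,(Cn)^j\|r\|$. By Taylor's formula,
$$\max_{I_i}|r'|\le Cn^{3/2}\|r\|,\qquad|r(x_i)-r(\xi_i)|\le Cn^{-1/2}\|r\| .$$
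For large $n$, it follows that $N(p)\ge m\ell^2\|p'\|^2/4$ and that (12) holds.

A log-concave law satisfies $\operatorname{var}p(X)\le C\operatorname{var}(X)\|p'\|^2$ (Bobkov, 1999), and here $\operatorname{var}X\le C$. So a shift by $s$ changes the conditional law of $W_n$ by at most $Cn^3|s|$. We may therefore add to $W_n$ an independent vector $n^{-5}Z$, at a cost of at most $C/n$ in total variation.

*Step 4: enlarging the component.* The conditionally random contribution of type $(z,l)$ to $\langle W_n,p\rangle$ is
$$\tfrac12\sum_{i\le m}\varepsilon_i\,\nabla_{z,l}\,p(\xi_i), \tag{20}$$
with fair signs $\varepsilon_i$. Suppose that the sum already contains an independent centered Gaussian vector $G$ with
$$\operatorname{var}\langle G,p\rangle\ge\frac m{72}\|\nabla_{z,l}\,p\|^2,\qquad p\in\mathcal P_0. \tag{21}$$
For $l=J$, the vector $n^{-5}Z$ has this property, by (17).

Define $v_i$ by $\langle v_i,p\rangle=\frac12\nabla_{z,l}\,p(\xi_i)$, and put $t_i^2=18(1+K(\xi_i))/m$. Since $\nabla_{z,l}\,p$ is again a polynomial of degree at most $k$, (7) and (21) give
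$$\operatorname{var}\langle G,p\rangle\ge\langle v_i,p\rangle^2/t_i^2 .$$
Thus $G$ has an independent summand $g'v_i/t_i$, with $g'$ standard normal.

For independent standard normal $g,g'$ and a fair sign $\varepsilon$,
$$\rho(t\varepsilon+g',\,tg+g')\le Ct^4 .$$
For $t\le1/2$ this follows from the Hermite expansion, because the first three moments of $\varepsilon$ and $g$ agree. For $t>1/2$ it is trivial. Hence the signs in (20) can be replaced by standard normal variables, one at a time, at a total cost of at most $C\sum_it_i^4$. The expectation of this cost on the good event is at most $CL_{m,k}$.

After the replacement, (20) is Gaussian. By (19) its variance is at least $(m/8)\|\nabla_{z,l}\,p\|^2$, so by (18) it satisfies (21) for $l-1$. We can therefore proceed from $l=J$ down to $l=0$, for both values of $z$, at a total expected cost of at most $CJ^2L$. The resulting sum has a conditionally Gaussian component with variance at least $(m/8)Q(p)$, where
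$$Q(p)=\sum_{z,l}\|\nabla_{z,l}\,p\|^2 .$$

*Step 5: a lower bound for $Q$.* Let $\omega$ be the supremum of $\|p-p\circ T_{z,\theta}\|$ over $z\in\{0,1\}$ and $\theta\in[\frac14,1]$. Write $\log_2(1/\theta)$ as a sum of distinct numbers $2^{-l}$, $0\le l\le J$, and a remainder of at most $2^{-J}$. Telescoping, with (15) and (17), gives
$$\omega\le C\sqrt{JQ(p)}+Cn^{-6}\|p\|. \tag{22}$$
Choose $\vartheta=2^{-j}$ with $1/(8J)<\vartheta\le1/(4J)$. Telescoping over $T_{0,2^{-i}}$, $i\le j$, and using (15) again, we get
$$\|p-p\circ T_{1,\theta}\circ T_{0,\vartheta}\|\le C\omega\sum_{i\le j}2^{i/2}\le C\sqrt J\,\omega,\qquad\tfrac14\le\theta\le1 .$$
For $|x|\le J$, the point $y=1-\theta(1-\vartheta x)$ covers $[\frac14,\frac12]$ as $\theta$ varies, and $|dy/d\theta|\le5/4$. Therefore
$$\int_{1/4}^{1/2}\int_{|x|\le J}(p(x)-p(y))^2\,dF(x)\,dy\le CJ\omega^2 .$$
Now $E[1+K;|X|>J]\le(n+1)P(|X|>J)+L\le1/2$. So by (7) the inner integral is at least $\frac12\|p-p(y)\|^2\ge\frac12\|p\|^2$. Together with (22), this gives $Q(p)\ge c\|p\|^2/J^2$.

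On the good event, the conditional covariance of the Gaussian component is thus at least $cnJ^{-3}I$. Splitting off a Gaussian vector with exactly this covariance proves (14).

*Step 6: conclusion.* We may assume that $n$ is large and $L_{n,k}\le(\log n)^{-10}$, since otherwise the theorem is trivial. Write $W_n=W'+W''$, the sums over the first $\lfloor n/2\rfloor$ observations and over the rest. Let $G',G''$ be their independent Gaussian counterparts. By (14) for $W'$ and (4) for $W''$,
$$\rho(W'+W'',\,W'+G'')\le CJ^2L_{n,k}+CJ^{9/2}L_{n,k}^{1/2}.$$
By (4) with $\sigma=1$, also $\rho(W'+G'',\,G'+G'')\le CL_{n,k}^{1/2}$. $\square$

**Proof of Theorem 3.** Constants may now depend on $F$. The symbol $\asymp$ means that the ratio of the two sides is bounded above and below by such constants. Put
$$\Delta(x)=\frac{\sqrt{1-x^2}}k+\frac1{k^2},\qquad\Pi(x)=P(|X-x|\le\Delta(x)).$$

*Step 1: polynomial inequalities.* Condition (5) says that $\log(F/(1-F))$ is a bi-Lipschitz function of $\log((1+x)/(1-x))$. It follows that $f(y)\asymp f(x)$ for $|y-x|\le(1-|x|)/2$. Also $1-F(x)\asymp(1-x)f(x)$ for $x\ge0$, and similarly on the left.

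Hence each weight $w=(1-x^2)^jf$, $j=0,1,2$, is doubling: extended by zero, it satisfies $\int_{2I}w\le C\int_Iw$ for all intervals $I\subset[-1,1]$. As for any doubling measure on an interval,
$$F(I')\le C(|I'|/|I|)^cF(I)\qquad\text{for intervals }I'\subset I\subset[-1,1]. \tag{23}$$
Mastroianni and Totik (2000, Section 7) proved that a doubling weight satisfies, uniformly in $k$ and $x\in[-1,1]$,
$$\int\Delta^2r'^2w\le C\int r^2w\quad(r\in\mathcal P),\qquad\min_{r\in\mathcal P,\ r(x)=1}\int r^2w\asymp\int_{|y-x|\le\Delta(x)}w(y)\,dy .$$
Since $\Delta^{2j}\asymp k^{-2j}(1-x^2)^j+k^{-4j}$, we obtain for $r\in\mathcal P$ and $j=0,1,2$
$$\|\Delta^{j+1}r'\|\le C\|\Delta^jr\|,\qquad\Delta(x)^{2j}r(x)^2\,\Pi(x)\le C\|\Delta^jr\|^2 . \tag{24}$$
In particular $|Y'|^2\le C/(\Delta^2\Pi)$. By (7), also $1+K\asymp1/\Pi$.

For any fixed $\delta\in(0,1]$, we have $\Pi\asymp f\Delta$ on $|x|\le1-\delta k^{-2}$. Within $2k^{-2}$ of $\pm1$, we have $\Pi\asymp\Pi(\pm1)$. Therefore
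$$\beta_k\asymp\int\frac{dF}{\Pi^2}\asymp\int_{-1}^1\frac{dx}{\Delta\Pi},\qquad\frac1{\Pi(\pm1)}\le C\beta_k, \tag{25}$$
and for $k\ge2$ these integrals are comparable to the left side of (6).

Doubling also gives $\beta_k\le C\beta_{\lfloor k/2\rfloor}$ for $k\ge2$. So weak normality implies (3), by Theorem 1(ii). It remains to prove the bound on $d_0$. Write $\beta=\beta_k$ and assume $\beta\le n$.

*Step 2: a coupling.* We construct $G\sim N(0,nI)$ with
$$E|W_n-G|^2\le C\beta. \tag{26}$$
Starting from $[-1,1]$, repeatedly divide each interval $I$ into two intervals $I_-,I_+$ of equal probability. Let $N_I$ be the number of observations in $I$, and put
$$h_I=\tfrac12\big(E[Y\mid I_+]-E[Y\mid I_-]\big).$$
The Haar expansion of $Y$ gives
$$W_n=\sum_I(N_{I_+}-N_{I_-})h_I,$$
and $\sum_IF(I)h_Ih_I^{\mathsf T}$ is the identity matrix.

Generate $N_{I_+}$ from $N_I$ as the binomial quantile transform of a standard normal variable $Z_I$, independently for different $I$. Put $G=\sum\sqrt{nF(I)}\,Z_Ih_I$. Tusnády's lemma (Bretagnolle and Massart, 1989) states that
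$$|N_{I_+}-N_{I_-}-\sqrt{N_I}\,Z_I|\le2+Z_I^2/4 .$$
Moreover $E(\sqrt{N_I}-\sqrt{nF(I)})^2\le1$. So the errors $N_{I_+}-N_{I_-}-\sqrt{nF(I)}\,Z_I$ have bounded second moments. Given the earlier generations, the errors of one generation are independent and centered. All the errors are therefore orthogonal, and
$$E|W_n-G|^2\le C\sum_I|h_I|^2 .$$

Call $I$ *short* if $|I|\le\min_I\Delta$, and *long* otherwise. For short intervals use $|h_I|^2\le|I|\int_I|Y'|^2dx$. By (23), lengths decrease geometrically from one generation to the next. So the short intervals containing $x$ have total length at most $C\Delta(x)$.

For long intervals use $|h_I|^2\le F(I)^{-1}\int_IK\,dF$. The inequality $\Delta(x)\le2\Delta(y)+|x-y|$ shows that $\Delta(x)\le3|I|$ for $x\in I$, and doubling gives $F(I)\ge c\,\Pi(x)$. So the sum of $1/F(I)$ over the long intervals containing $x$ is at most $C/\Pi(x)$. Altogether, by (25),
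$$\sum_I|h_I|^2\le C\int\Delta|Y'|^2dx+C\int\frac K\Pi\,dF\le C\beta,$$
which proves (26).

*Step 3: special shifts.* We show that
$$\rho(W_n,W_n+e)\le C\sqrt{\beta/n}\qquad\text{if }\ |\langle e,p\rangle|\le2\int_{-1}^1|p'|\,dx\ \text{ for all }p\in\mathcal P_0. \tag{27}$$
By (23) and (24), we can fix $\delta\in(0,1/2)$ so that $\Omega=\{|x|\le1-\delta k^{-2}\}$ satisfies
$$\int_\Omega\Delta^2r^2dF\ge\tfrac12\|\Delta r\|^2,\qquad r\in\mathcal P .$$
For small $\epsilon>0$, partition $\Omega$ into intervals $I$ with midpoints $x_I$ and lengths $\ell_I\asymp\epsilon\Delta(x_I)$. On each interval, $f$ and $\Delta$ vary by bounded factors. Apply the inequality
$$\max_Ig^2\le2\ell_I^{-1}\int_Ig^2+2\ell_I\int_Ig'^2$$
to $g=p''$ and use (24). With constants independent of $\epsilon$, this gives
$$\sum_IF(I)\ell_I^4\max_I|p''|^2\le C\epsilon^4\|\Delta p'\|^2 .$$
Comparing $p'$ on $I$ with $p'(x_I)$, we deduce
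$$\sum_IF(I)\ell_I^2\,p'(x_I)^2\ge(c\epsilon^2-C\epsilon^4)\|\Delta p'\|^2 .$$

The law $F$ is a mixture in which the law of $x_I+\ell_IU$ has weight $cF(I)$, together with a remainder. Suppose the number of observations from each of these components is within a factor of two of its mean. Then, for a small fixed $\epsilon$, these observations satisfy (12), with $N(p)\ge cn\|\Delta p'\|^2$. By Chebyshev's inequality and (25), the supposition fails with probability at most
$$\sum_I\frac C{nF(I)}\le\frac Cn\int_\Omega\frac{dx}{\Delta^2f}\le\frac{C\beta}n .$$
Finally, the Cauchy–Schwarz inequality on $\Omega$ and (24) off $\Omega$ give
$$\Big(\int_{-1}^1|p'|\,dx\Big)^2\le C\beta\|\Delta p'\|^2 .$$
The Lemma, applied conditionally on the component labels and the remaining observations, proves (27).

*Step 4: arbitrary shifts.* We show that
$$\rho(W_n,W_n+\sqrt n\,s)\le C|s|+C\sqrt{\beta/n},\qquad s\in\mathbb R^k. \tag{28}$$
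We may assume $|s|\le1$. Let $q(x)=\langle s,Y(x)\rangle$ and $d\mu_\pm=\sqrt n\,q^\pm dF$. Then $\int Y\,d(\mu_+-\mu_-)=\sqrt n\,s$. Both measures have the same mass $m+\tau\le\sqrt n/2$, where $m$ is an integer and $0\le\tau<1$.

Cut each measure, from left to right, into $m$ probability measures and a remainder. Draw independent points $\xi_1^\pm,\ldots,\xi_m^\pm$ from these probability measures. The signed measure $\sum_j\delta_{\xi_j^\pm}+\tau\delta_1-\mu_\pm$ has total mass zero, and its distribution function is bounded by $1$ in absolute value. Integration by parts gives
$$\sum_jY(\xi_j^+)-\sum_jY(\xi_j^-)=\sqrt n\,s+e, \tag{29}$$
where $e$ satisfies the condition in (27).

Next we show that either set of points can be inserted in a sample at small cost. Fix a sign, and let $g_j$ be the density of $\xi_j^\pm$ with respect to $F$. The $g_j$ have essentially disjoint supports, and $\sum\|g_j\|^2\le n|s|^2$. Place the $m$ points at uniformly random distinct positions $\iota(1),\ldots,\iota(m)$ among $n$, and fill the other positions independently from $F$. The resulting density with respect to $F^n$ is $E_\iota\prod_jg_j(x_{\iota(j)})$.

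Let $\iota'$ be an independent copy of $\iota$. The two agree on a given set of $h$ indices with probability at most $(n-m)^{-h}$. By disjointness of the supports, the second moment of the density is at most
$$E\prod_j\big(1+\|g_j\|^2\,1\{\iota(j)=\iota'(j)\}\big)\le\prod_j\Big(1+\frac{\|g_j\|^2}{n-m}\Big)\le e^{2|s|^2}.$$
Hence, for both signs,
$$\rho\Big(W_n,\,W_{n-m}+\sum_jY(\xi_j^\pm)\Big)\le C|s| .$$
Combine this with (29), and apply (27) to $W_{n-m}$ conditionally on the inserted points. This proves (28).

*Step 5: conclusion.* Split $W_n=W'+W''$ as in the proof of Theorem 2. Couple $W''$ with $G''$ by (26), independently of $W'$. Applying (28) to $W'$ conditionally on $(W'',G'')$ gives
$$\rho(W'+W'',\,W'+G'')\le C\sqrt{\beta/n}.$$
By (4) with $\sigma=1$, replacing $W'$ by $G'$ costs at most $C\sqrt{\beta/n}$ more. $\square$

**Proof of the Corollary.** (i) Condition (5) holds. The left side of (6) is of order $k^2$, $k^2\log k$ or $k^{2\nu}$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

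(ii) By affine invariance we may take the standard laws. For the normal law, put $\psi(x)=x^2/2$ and $x_j=2\sqrt j$. For the exponential law, put $\psi(x)=x$ and $x_j=4j$. In both cases $\psi(x_j)=j/c_*$, and $p_j^2\le Ce^\psi$ on the support (Abramowitz and Stegun, 1964, Section 22.14). The respective recurrences are
$$xp_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1},\qquad xp_j=(j+1)p_{j+1}+(2j+1)p_j+jp_{j-1}.$$
They give $\|x^mp_j\|\le x_{j+m}^m$. By monotonicity in $k$, it suffices to treat the two boundary values of $k$.

Let $k=\lfloor(1-\delta)c_*\log n\rfloor$ and $m=\lfloor(\delta/3)c_*\log n\rfloor$. Define $B>0$ by $\psi(B)=(1-\delta/3)\log n$. Then $x_{k+m}/B$ is bounded by a constant less than $1$, and
$$L_{n,k}\le E[K;|X|>B]+\frac1nE[K^2;|X|\le B]\le k\Big(\frac{x_{k+m}}B\Big)^{2m}+Ck^2n^{-\delta/3}.$$
The right side is $O(n^{-c})$ for some $c>0$ depending on $\delta$, so Theorem 2 gives $d_0\to0$.

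Now let $k=\lceil(1+\delta)c_*\log n\rceil$, and define $B>0$ by $\psi(B)=(1+\delta/2)\log n$. Then $nP(|X|>B)\to0$, and $B/x_k$ is bounded by a constant less than $1$. With $N=\lfloor\sqrt k\rfloor$, put
$$q=N^{-1/2}\sum_{k-N<j\le k}p_j .$$
This polynomial is centered and has norm $1$. The recurrences give $\|(x-x_k)q\|=o(x_k)$, so $E[q^2;|X|\le B]\to0$. Also
$$\sqrt n\,\big|E[q;|X|\le B]\big|=\sqrt n\,\big|E[q;|X|>B]\big|\le\big(nP(|X|>B)\big)^{1/2}\to0 .$$
Hence $n^{-1/2}\sum q(X_i)\to0$ in probability, whereas its Gaussian counterpart is $N(0,1)$. Therefore $d_0\to1$. $\square$
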